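\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\Ber}{\mathrm{Bern}}
\newcommand{\Sbern}{S_{\Ber}}
\newcommand{\Speel}{S_{\mathrm{peel}}}
\newcommand{\Slin}{S_{\mathrm{lin}}}
\newcommand{\Scheb}{S_{\mathrm{Cheb}}}
\newcommand{\Sswap}{S_{\mathrm{swap}}}

\title{Adaptive Weighted Averaging with Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much independence is needed to select among $n$ items, from one unbiased estimate of each, without ever doing worse than a fixed baseline. The admissible strategies of Bhaskara, Cutkosky, Kumar, and Purohit lose this guarantee even when the estimates are $(n-2)$-wise independent. We show that $k$-wise independence amplifies the achievable gain by a factor of order $k^2$ until the gain saturates, and we find the exact optimum under every i.i.d.\ prior as the baseline becomes diffuse. Recovering a $1-\epsilon$ fraction of their gain over uniform selection takes $\Theta(\sqrt{n\log(1/\epsilon)})$-wise independence. For independent estimates and arbitrary baselines, we give a new admissible strategy with an optimal variance guarantee.
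\end{abstract}

\section{Introduction}

We revisit a selection problem of Bhaskara, Cutkosky, Kumar, and Purohit~\cite{BCKP}. There are $n$ items with unknown qualities $x_1,\dots,x_n$, and each comes with one unbiased estimate $y_i$. The task is to turn these estimates into weights $w$ that make $\langle w,x\rangle$ large. Bhaskara et al.\ show that a fixed weight vector can be improved at no risk. Their strategies, $\Sbern$ for uniform weights and $\Speel$ for arbitrary weights, are admissible and are never worse in expectation than the fixed weights. Both assume that the estimates are mutually independent.

What does this assumption buy? With no independence at all, a linear rule is still never worse than uniform selection, and it gains the variance of the qualities. With full independence, $\Sbern$ gains roughly the variance \emph{divided by the mean}, which can be about $n$ times larger. We determine what happens between these two cases.

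\subsection{No-compromise guarantees under dependence}
The standard scale between them is $k$-wise independence. One might expect the known strategies to keep their guarantee once $k$ is moderately large, but they fail for every $k\le n-2$. A natural repair is to run $\Sbern$ on a random set of $k+1$ items. This multiplies no item's weight by more than $k+1$. We show that the right factor is of order $k^2$, and that it is attained by choosing the step size of the linear rule with a Chebyshev polynomial.

\subsection{Problem setup}
The estimates $y\in[0,1]^n$ have an unknown joint distribution with mean $x$. A strategy maps $y$ to a distribution $S(y)$ over the items. Given a benchmark distribution $p$, the \emph{gain} of $S$ is $\E\langle S(y)-p,x\rangle$. We call $S$ \emph{$k$-safe} if its gain is nonnegative whenever the estimates are $k$-wise independent. Thus $k=n$ is the setting of~\cite{BCKP}, and $k=1$ allows arbitrary dependence. We write $\mu_p(x)$ and $\sigma_p^2(x)$ for the mean and variance of $x_i$ when $i\sim p$.

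\subsection{Contributions}
\textbf{The $\Scheb$ strategy.} For every $p$ and $k$, we construct a strategy that, on all $k$-wise independent estimates, satisfies
\[
\gain\ \ge\ \frac{\sigma_p^2(x)}{\mu_p(x)+\beta},\qquad
\beta=p_{\max}+(1-p_{\min})\tan^2\frac{\pi}{2k+2}.
\]
No strategy has such a guarantee with $\beta$ smaller than either of the two summands (Section~\ref{sec:cheb}).

\textbf{The exact gain under a prior.} Suppose the items are drawn i.i.d.\ from any prior under which $x_i$ has mean $m$ and variance $v$. Then no $k$-safe strategy has expected gain above
\[
\frac vm\cdot\sin^2\Big(\min\Big\{k\arcsin\sqrt m,\ \frac\pi2\Big\}\Big),
\]
and this is attained as $p_{\max}\to0$ (Section~\ref{sec:prior}). The bound holds even when the estimates have no noise. For odd $k$ below saturation, the second factor is the success probability of Grover's search after $(k-1)/2$ iterations.

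\textbf{The independence needed to match $\Sbern$.} We show that the fraction of the gain of $\Sbern$ that can be retained equals the value of a one-variable polynomial approximation problem. A $1-\epsilon$ fraction requires $k=\Theta(\sqrt{n\log(1/\epsilon)})$ (Section~\ref{sec:uniform}).

\textbf{Independent estimates.} For $k\ge n-1$, we give an admissible strategy $\Sswap$ with the optimal value $\beta=p_{\max}$ for every benchmark. On some instances its gain tends to $1/2$ while that of $\Speel$ tends to $0$ (Section~\ref{sec:indep}).

\textbf{Applications.} We treat estimates that share validation data, and obtain a no-compromise online-to-batch conversion that reuses only the last data point (Section~\ref{sec:app}).

\section{Related work}

\paragraph{Adaptive weighted averaging.}
The closest work is~\cite{BCKP}, which proves admissibility and lower bounds on the gain for independent estimates. It does not study how large the gain of a dominating strategy can be. Its impossibility theorem for dependent observations lets the means react to earlier observations, whereas our means are fixed. Our admissibility proof in Section~\ref{sec:indep} follows its argument for $\Speel$.

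\paragraph{Imitation and learning rules.}
Rules that improve the expected payoff in every environment have a long history in economics \cite{S98,S99,HS00,BMS04}. We borrow two ideas from this literature. One is to move weight between two items in proportion to their observed difference. The other is that environments with equal means force an affine response to payoffs (Lemmas~\ref{lem:ties} and~\ref{lem:response}(a)). The ratio $v/m$ is the one-step gain of the discrete replicator dynamics, which arises from imitation with many samples~\cite{HS00}. Our bound $v/m$ for independent estimates is a finite-$n$ counterpart of these results. They do not address $k$-wise independence.

\paragraph{Selection with limited independence.}
Prophet inequalities, contention resolution, and auctions have been studied under pairwise and $k$-wise independence \cite{CGLW21,DKP24,GHKL24,GW24,AW26}. There the aim is an approximation ratio, typically with known marginals. Here the marginals are unknown and the benchmark must be dominated exactly.

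\paragraph{Polynomial approximation.}
The link between $k$-wise independence and degree-$k$ polynomials is standard~\cite{BGP12}, as is the Chebyshev alternation argument that we use. The extremal problem in Section~\ref{sec:uniform} is the one behind approximate inclusion--exclusion~\cite{LN90}, and we use the known approximate degree of OR~\cite{BCWZ99,dW08} to evaluate it. The formula in Section~\ref{sec:prior} is familiar from quantum search~\cite{G96,BBHT98}, although our proof involves no quantum computation.

\section{Preliminaries}
Let $n\ge2$ and $1\le k\le n$, and let $\Delta_n$ be the probability simplex. Fix a benchmark $p\in\Delta_n$ with positive entries. Let $p_{\max}$ and $p_{\min}$ be its largest and smallest entries, and put $L=1-p_{\min}$. Define
\[
\mu_p(x)=\sum_i p_ix_i,\qquad
\sigma_p^2(x)=\sum_ip_i(x_i-\mu_p(x))^2=\sum_{i<j}p_ip_j(x_i-x_j)^2 .
\]
Let $\cD_k$ be the set of distributions on $[0,1]^n$ under which any $k$ coordinates are independent. For $y\sim D$ we always write $x=\E[y]$. We identify a function on $\{0,1\}^n$ with its multilinear extension, and its \emph{degree} is the degree of that polynomial.

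\begin{definition}[Gain and safety]
A \emph{strategy} is a Borel map $S:[0,1]^n\to\Delta_n$, and $\gain(S;D)=\E_{y\sim D}\langle S(y)-p,x\rangle$. The strategy is \emph{$k$-safe} if $\gain(S;D)\ge0$ for all $D\in\cD_k$.
\end{definition}

\begin{definition}[Offset]
A strategy has \emph{offset} $\beta>0$ on a class of distributions if, for every $D$ in the class, $\gain(S;D)\ge\sigma_p^2(x)/(\mu_p(x)+\beta)$.
\end{definition}

\begin{definition}[Dominance and admissibility]
On a class of distributions, $S'$ \emph{dominates} $S$ if its gain is at least that of $S$ throughout the class. The strategy $S$ is \emph{admissible} if every strategy that dominates it has the same gain throughout the class.
\end{definition}

We recall the two strategies of~\cite{BCKP}. On a binary input, $\Sbern$ is uniform on the coordinates equal to $1$, or on all coordinates if there are none. It is extended multilinearly to $[0,1]^n$. For $p_1\le\dots\le p_n$, the strategy $\Speel$ writes $p$ as a mixture of the uniform distributions on the \emph{layers} $\{j,\dots,n\}$ and runs $\Sbern$ in each layer.

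\subsection{Failure of the known strategies}
Safety is very restrictive at instances where there is nothing to gain.

\begin{lemma}[Ties]\label{lem:ties}
Let $S$ be $k$-safe, and let $D\in\cD_k$ have all its means equal to some $m<1$. Then $\E_D[S(y)]=p$.
\end{lemma}
\begin{proof}
Fix $i$. Obtain $D'$ from $D$ by replacing $y_i$ with $1$ when an independent coin of bias $\epsilon$ lands heads. Then $D'\in\cD_k$, and only the $i$th mean changes. The entries of $S(y)-p$ sum to zero, so
\[
0\le\gain(S;D')=\epsilon(1-m)\big(\E_{D'}[S(y)_i]-p_i\big).
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\E_D[S(y)_i]\ge p_i$. Both sides sum to $1$ over $i$, so equality holds.
\end{proof}

\begin{lemma}[Degree]\label{lem:degree}
Let $S$ be $k$-safe, and let $\nu_0,\nu_1$ be distributions on $[0,1]$ with different means. For $z\in\{0,1\}^n$, let $f(z)$ be the expectation of $S(y)$ under $\nu_{z_1}\times\dots\times\nu_{z_n}$. Then each coordinate of $f$ has degree at most $k$. In particular, so does each coordinate of $S$ restricted to $\{0,1\}^n$.
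\end{lemma}
\begin{proof}
Let $J\subseteq[n]$ with $|J|>k$, and let $\chi(z)=\prod_{l\in J}(-1)^{z_l}$. Fix a sign, draw $z$ with probability $2^{-n}(1\pm\chi(z))$, and then draw $y\sim\nu_{z_1}\times\dots\times\nu_{z_n}$. Any $k$ bits of $z$ are independent and uniform. Hence $y$ is $k$-wise independent, and its means are equal and less than $1$. Lemma~\ref{lem:ties} gives $2^{-n}\sum_z(1\pm\chi(z))f(z)=p$ for both signs. Subtracting shows that the Fourier coefficient of $f$ at $J$ vanishes.
\end{proof}

\begin{corollary}
If $k\le n-2$, then $\Sbern$ is not $k$-safe for the uniform benchmark, and $\Speel$ is not $k$-safe for $p$.
\end{corollary}
\begin{proof}
Item $1$ lies only in the first layer. So on binary inputs with $z_1=0$, either strategy gives it weight $p_1\prod_{l>1}(1-z_l)$, which has degree $n-1$.
\end{proof}

\section{Warm up: No independence}\label{sec:warm}
Consider the strategy
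\[
\Slin(y)_i=p_i\big(1+y_i-\mu_p(y)\big).
\]
This is one step of the weighted-score update of Freeman et al.~\cite{FPPV20}. For uniform $p$ it agrees, up to a factor $n/(n-1)$ in the step size, with the pairwise strategy in~\cite{BCKP}. Since it is affine, $\E[\Slin(y)]=\Slin(x)$, and so $\gain(\Slin;D)=\sigma_p^2(x)$ for every $D$.

\subsection{Extension to $k>1$}
When the estimates are small, a larger step would keep the weights nonnegative. The step size cannot depend on $y$ freely without biasing the update. We therefore give each pair of items its own step size, computed from the \emph{other} items.

\begin{lemma}[Exchange strategies]\label{lem:exchange}
For $i\ne j$, let $h_{ij}=h_{ji}\ge0$ be a bounded Borel function of $(y_l)_{l\ne i,j}$. Suppose that
\begin{equation}\label{eq:load}
\sum_{j\ne i}p_jy_jh_{ij}(y)\le1\qquad\text{for all $i$ and all $y\in[0,1]^n$.}
\end{equation}
Then $S(y)_i=p_i+\sum_{j\ne i}p_ip_j(y_i-y_j)h_{ij}(y)$ is a strategy. If under $D$ each $h_{ij}(y)$ is uncorrelated with $y_i$ and with $y_j$, then
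\begin{equation}\label{eq:gain}
\gain(S;D)=\sum_{i<j}p_ip_j(x_i-x_j)^2\,\E[h_{ij}(y)].
\end{equation}
This holds for all $D\in\cD_k$ if each $h_{ij}$ is a polynomial of degree at most $k-1$.
\end{lemma}
\begin{proof}
The weights sum to $1$ by antisymmetry, and they are nonnegative by~\eqref{eq:load}. The pair $\{i,j\}$ contributes $p_ip_j(x_i-x_j)\E[(y_i-y_j)h_{ij}(y)]$ to the gain, which gives~\eqref{eq:gain}. Finally, a monomial of $h_{ij}$ involves at most $k-1$ coordinates, none of them $i$ or $j$. Under $D\in\cD_k$ it is therefore independent of $y_i$, and also of $y_j$.
\end{proof}

The step sizes will be functions of
\[
u_{ij}(y)=\max\{p_i,p_j\}+\sum_{l\ne i,j}p_ly_l\ \in\ (0,L].
\]

\begin{lemma}\label{lem:poly}
Let $R$ be a polynomial of degree at most $k-1$ with $0\le R(u)\le1/u$ on $(0,L]$. Then $h_{ij}=R(u_{ij})$ defines a $k$-safe exchange strategy $S_R$, whose gain on $\cD_k$ is given by~\eqref{eq:gain}.
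\end{lemma}
\begin{proof}
Fix $i$ and let $V=\sum_{j\ne i}p_jy_j$. If $V=0$, then \eqref{eq:load} is trivial. Otherwise $u_{ij}\ge V$ for all $j\ne i$, so $h_{ij}\le1/V$ and \eqref{eq:load} follows.
\end{proof}

\section{An optimal strategy: $\Scheb$}\label{sec:cheb}
It remains to approximate $1/u$ from below. With $T_d$ the Chebyshev polynomial of degree $d$, let $G_d(u)=\frac12(1-T_d(1-2u))$. This polynomial has degree $d$ and satisfies $G_d(\sin^2\theta)=\sin^2(d\theta)$. Put
\[
\gamma_k=\tan^2\frac{\pi}{2k+2},\qquad\text{so that}\qquad
\frac{\pi^2}{4(k+1)^2}\le\gamma_k\le\frac{4}{(k+1)^2}.
\]

\begin{lemma}\label{lem:cheb}
There is a polynomial $R_k$ of degree at most $k-1$ such that
\[
\frac1{u+\gamma_k}\le R_k(u)\le\frac1u\qquad\text{for }0<u\le1 .
\]
Moreover, there are points $0=t_0<t_1<\dots<t_k=1$ with $R_k(t_s)=1/(t_s+\gamma_k)$ for even $s$ and $R_k(t_s)=1/t_s$ for odd $s$.
\end{lemma}
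\begin{proof}
Write $\gamma=\gamma_k$ and $\alpha=\pi/(2k+2)$. Define
\[
W(u)=G_{k+1}\Big(\frac{u+\gamma}{1+\gamma}\Big),\qquad t_s=(1+\gamma)\sin^2((s+1)\alpha)-\gamma .
\]
Then $t_0=0$, $t_k=1$, $W(-\gamma)=0$, and $0\le W\le1$ on $[-\gamma,1]$. Also $W(t_s)$ is $1$ for even $s$ and $0$ for odd $s$. Hence $\gamma W(u)/(u+\gamma)$ is a polynomial of degree $k$ that equals $1$ at $u=0$, and
\[
R_k(u)=\frac1u\Big(1-\frac{\gamma W(u)}{u+\gamma}\Big)
\]
is a polynomial of degree $k-1$. All claims with $u>0$ follow from the identities
\[
\frac1u-R_k(u)=\frac{\gamma W(u)}{u(u+\gamma)},\qquad
R_k(u)-\frac1{u+\gamma}=\frac{\gamma(1-W(u))}{u(u+\gamma)} .
\]
Since $0$ is an interior maximum of $W$, the polynomial $1-W$ has a double root there. The second identity then gives $R_k(0)=1/\gamma$.
\end{proof}

For example, $R_1=1$ and $R_2(u)=3-9u/4$. We define $\Scheb=S_R$ with $R(u)=R_k(u/L)/L$.

\subsection{Value}
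\begin{theorem}\label{thm:value}
For every benchmark $p$ and every $D\in\cD_k$,
\[
\gain(\Scheb;D)\ \ge\ \frac{\sigma_p^2(x)}{\mu_p(x)+p_{\max}+L\gamma_k}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cheb}, $1/(u+L\gamma_k)\le R(u)\le1/u$ on $(0,L]$, so Lemma~\ref{lem:poly} applies. By Jensen's inequality,
\[
\E[h_{ij}(y)]\ge\frac{1}{u_{ij}(x)+L\gamma_k}\ge\frac1{\mu_p(x)+p_{\max}+L\gamma_k}.
\]
Substituting into~\eqref{eq:gain} completes the proof.
\end{proof}

\subsection{Optimality}
We now consider an arbitrary $k$-safe strategy, with no assumption of symmetry or continuity. The next lemma shows that, on average, it behaves like the linear rule with a polynomial step size.

\begin{lemma}[Linear response]\label{lem:response}
Let $S$ be $k$-safe and fix an item $i$. For a distribution $\nu$ on $[0,1]$ with mean $m\in(0,1)$, let $\phi_\nu(a)$ be the expectation of $S(y)_i$ when $y_i=a$ and the other coordinates are i.i.d.\ from $\nu$.
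\begin{enumerate}[label=(\alph*),nosep]
\item There is a number $r_i(\nu)\in[0,1/m]$ such that $\phi_\nu(a)=p_i\big(1+r_i(\nu)(a-m)\big)$ for all $a\in[0,1]$.
\item Let $\nu_0,\nu_1$ have means $m_0<m_1$, and let $\nu(u)$ be their mixture with mean $u$. On $[m_0,m_1]\cap(0,1)$, the map $u\mapsto r_i(\nu(u))$ is a polynomial of degree at most $k-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:ties}, $\phi_\nu$ has expectation $p_i$ under every distribution with mean $m$. The point mass gives $\phi_\nu(m)=p_i$. The distribution with mean $m$ on two points $a<m<b$ gives
\[
\frac{\phi_\nu(a)-p_i}{a-m}=\frac{\phi_\nu(b)-p_i}{b-m}.
\]
So $\phi_\nu$ is affine, and we call its slope $p_ir_i(\nu)$. From $\phi_\nu(0)\ge0$ we get $r_i(\nu)\le1/m$. On the instance that defines $\phi_\nu(a)$, the gain is
\begin{equation}\label{eq:one}
(a-m)(\phi_\nu(a)-p_i)=p_i\,r_i(\nu)\,(a-m)^2 .
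\end{equation}
Safety therefore gives $r_i(\nu)\ge0$.

(b) Let $f_i$ be the $i$th coordinate of the function in Lemma~\ref{lem:degree}. Its multilinear extension at $(\tau_1,\dots,\tau_n)$ is the expectation of $S(y)_i$ under the product of the mixtures $(1-\tau_l)\nu_0+\tau_l\nu_1$. With $\tau=(u-m_0)/(m_1-m_0)$, part (a) gives
\[
\partial_if_i(\tau,\dots,\tau)=\int\phi_{\nu(u)}\,d\nu_1-\int\phi_{\nu(u)}\,d\nu_0=p_i(m_1-m_0)\,r_i(\nu(u)).
\]
The left side has degree at most $k-1$ in $\tau$.
\end{proof}

\begin{lemma}[Alternation]\label{lem:alt}
Let $g$ be a polynomial of degree at most $k-1$, and let $t_0<\dots<t_k$. If $(-1)^sg(t_s)\ge0$ for $s=1,\dots,k$, then $g(t_0)\le0$.
\end{lemma}
\begin{proof}
The $k$th divided difference of $g$ vanishes, so $\sum_{s=0}^kg(t_s)/\prod_{s'\ne s}(t_{s'}-t_s)=0$. The $s$th denominator has sign $(-1)^s$.
\end{proof}

\begin{theorem}\label{thm:opt}
If a strategy has offset $\beta$ on $\cD_k$, then $\beta\ge\max\{p_{\max},\,L\gamma_k\}$.
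\end{theorem}
\begin{proof}
The strategy is $k$-safe. Fix $i$ and let $r(u)=r_i(\Ber(u))$, which is a polynomial of degree at most $k-1$ by Lemma~\ref{lem:response}(b). Consider the instance where $y_i=0$ and the other coordinates are i.i.d.\ $\Ber(u)$. Its gain is $p_ir(u)u^2$ by~\eqref{eq:one}, while $\sigma_p^2(x)=p_i(1-p_i)u^2$ and $\mu_p(x)=(1-p_i)u$. Put $\beta_i=\beta/(1-p_i)$. The offset guarantee and Lemma~\ref{lem:response}(a) give
\[
r(u)\ge\frac1{u+\beta_i}\qquad\text{and}\qquad u\,r(u)\le1
\]
for $0<u<1$, and by continuity on $[0,1]$.

First, $\phi_{\Ber(u)}(1)\le1$. Letting $u\to0$ gives $p_i(1+r(0))\le1$. Since $r(0)\ge(1-p_i)/\beta$, we get $\beta\ge p_i$. This holds for every $i$.

Second, suppose that $\beta_i<\gamma_k$. At the points $t_s$ of Lemma~\ref{lem:cheb}, the polynomial $r-R_k$ is then positive for even $s$ and nonpositive for odd $s$. This contradicts Lemma~\ref{lem:alt}. Hence $\beta\ge(1-p_i)\gamma_k$ for every $i$.
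\end{proof}

Thus the offset of $\Scheb$ is within a factor $2$ of optimal for all $p$ and $k$. For fixed $k$, the optimal offset tends to $\gamma_k$ as $p_{\max}\to0$.

\section{The exact gain under a prior}\label{sec:prior}
Theorem~\ref{thm:opt} uses Bernoulli estimates, which are as noisy as possible. One might hope that a safe strategy could do better on accurate estimates. We show that, on average over i.i.d.\ items, it cannot.

A \emph{prior} is a distribution over distributions on $[0,1]$. Draw $D_1,\dots,D_n$ independently from the prior and let $D=D_1\times\dots\times D_n$. Let $m\in(0,1)$ and $v$ be the mean and variance of the quality $x_i$ under the prior. Define
\[
\Gamma_k(m)=\sin^2\Big(\min\Big\{k\arcsin\sqrt m,\ \frac\pi2\Big\}\Big)\ \le\ \min\{1,k^2m\}.
\]

\begin{lemma}\label{lem:grover}
In Lemma~\ref{lem:response}, we have $r_i(\nu)\le\Gamma_k(m)/m$.
\end{lemma}
\begin{proof}
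If $m\ge\sin^2(\pi/2k)$, this is Lemma~\ref{lem:response}(a). Otherwise, apply part (b) with $\nu_0=\nu$ and $\nu_1$ the point mass at $1$. We obtain a polynomial $r$ of degree at most $k-1$ with $r(m)=r_i(\nu)$ and $0\le r(u)\le1/u$ on $[m,1]$.

Let $A(u)=G_k(u)/u$, which is a polynomial of degree $k-1$. Put $t_0=m$ and $t_s=\sin^2(s\pi/2k)$ for $1\le s\le k$. For $s\ge1$, the value $A(t_s)$ is $1/t_s$ if $s$ is odd and $0$ if $s$ is even. Lemma~\ref{lem:alt}, applied to $r-A$, gives $r(m)\le A(m)=\Gamma_k(m)/m$.
\end{proof}

\begin{theorem}\label{thm:prior}
For every benchmark and every prior, the following hold.
\begin{itemize}[nosep]
\item Every $k$-safe strategy has expected gain at most $v\,\Gamma_k(m)/m$.
\item Some $k$-safe strategy, depending on the prior only through $m$, has expected gain at least $v\big(\Gamma_k(m)/m-C_k\sqrt{p_{\max}}\big)$, where $C_k$ depends only on $k$.
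\end{itemize}
\end{theorem}
\begin{proof}
Let $\nu$ be the marginal distribution of $y_i$, averaged over the prior. It has mean $m$. Given $D_i$, the other estimates are i.i.d.\ from $\nu$ and independent of $y_i$. By Lemma~\ref{lem:response}(a), $\E[S(y)_i-p_i\mid D_i]=p_ir_i(\nu)(x_i-m)$. Multiplying by $x_i$, averaging, and summing over $i$ gives
\begin{equation}\label{eq:bayes}
\E[\gain(S;D)]=v\sum_ip_i\,r_i(\nu).
\end{equation}
The first claim now follows from Lemma~\ref{lem:grover}.

For the second claim, let $c=\min\{1,\sin^2(\pi/2k)/m\}$ and $R(u)=G_k(cu)/u=cA(cu)$. Then Lemma~\ref{lem:poly} applies, and $R(m)=\Gamma_k(m)/m$. Since $c\le1$, both $|R|$ and $|R'|$ are bounded on $[0,1]$ in terms of $k$ alone. The variable $u_{ij}(y)$ is independent of $(x_i,x_j)$, and $\E(x_i-x_j)^2=2v$. So by~\eqref{eq:gain},
\[
\E[\gain(S_R;D)]=v\sum_{i\ne j}p_ip_j\,\E[R(u_{ij}(y))].
\]
The mean of $u_{ij}(y)$ is within $p_{\max}$ of $m$, and its variance is at most $\sum_lp_l^2\le p_{\max}$. Hence $\E|u_{ij}(y)-m|\le2\sqrt{p_{\max}}$. Together with $1-p_{\max}\le\sum_{i\ne j}p_ip_j\le1$, this proves the claim.
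\end{proof}

For diffuse benchmarks, then, independence beyond order $\lceil\pi/(2\arcsin\sqrt m)\rceil$ adds nothing. Pairwise independence suffices when $m\ge1/2$, and $3$-wise independence suffices when $m\ge1/4$. The strategy $\Scheb$ does not know $m$, yet its expected gain is at least $v(1-p_{\max})/(m+p_{\max}+\gamma_k)$. This is within a factor $5$ of the optimum as $p_{\max}\to0$.

The theorem also applies to the original setting $k=n$. For $\Sbern$ we have $\phi_\nu(0)=(1-m)^{n-1}/n$, so by~\eqref{eq:bayes} its expected gain is $(1-(1-m)^{n-1})\,v/m$. It is therefore optimal up to the factor $1-(1-m)^{n-1}$ among all strategies that dominate uniform selection, for all priors at once. For instance, let the $x_i$ be i.i.d.\ uniform on $[0,1]$ and observed \emph{exactly}. No such strategy selects an item of expected quality above $2/3$, however large $n$ is.

\section{The independence needed to match $\Sbern$}\label{sec:uniform}
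In this section $p$ is uniform. Since $\Sbern$ is multilinear, its gain on a product distribution depends only on $x$, and we denote this gain by $B(x)$. For $\rho\ge0$, we say that $S$ \emph{retains a fraction $\rho$} on $\cD_k$ if $\gain(S;D)\ge\rho B(x)$ for all $D\in\cD_k$.

We use the symmetrization lemma of Minsky and Papert~\cite{MP69}. It says that the average of a degree-$k$ function on $\{0,1\}^N$ over the inputs with $s$ ones is a polynomial in $s$ of degree at most $k$.

\begin{theorem}\label{thm:retain}
Some strategy retains a fraction $\rho$ on $\cD_k$ if and only if there is a polynomial $P$ of degree at most $k$ with
\begin{equation}\label{eq:P}
P(0)=0\qquad\text{and}\qquad\rho\le P(s)\le1\quad\text{for }s=1,\dots,n-1 .
\end{equation}
\end{theorem}
\begin{proof}
Suppose that $P$ is given. For binary $z$ define
\[
s_{ij}(z)=1+\sum_{l\ne i,j}z_l,\qquad
h_{ij}(z)=\frac{n\,P(s_{ij}(z))}{s_{ij}(z)},\qquad
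h^*_{ij}(z)=\frac n{s_{ij}(z)},
\]
and extend $h_{ij}$ and $h^*_{ij}$ multilinearly. Since $P(0)=0$, the function $h_{ij}$ has degree at most $k-1$. The left side of~\eqref{eq:load} is multilinear, and at a binary point with $s$ ones outside coordinate $i$ it equals $P(s)\le1$. So Lemma~\ref{lem:exchange} applies to $h$.

The exchange strategy defined by $h^*$ is $\Sbern$. Indeed, both are multilinear, and both are uniform at $z=0$. At a binary point with $s\ge1$ ones, the exchange strategy gives each zero the weight $\frac1n-\frac s{n^2}\cdot\frac ns=0$ and treats the ones equally. Now $h_{ij}\ge\rho h^*_{ij}\ge0$ on binary points, and hence on $[0,1]^n$. For $D\in\cD_k$ we have $\E[h_{ij}(y)]=h_{ij}(x)\ge\rho h^*_{ij}(x)$. By~\eqref{eq:gain}, the gain is at least $\rho B(x)$.

Conversely, suppose that $S$ retains a fraction $\rho$. Since $B\ge0$, it is $k$-safe. For $0\le s\le n-1$, let $P(s)$ be the average of $1-nS(z)_i$ over all pairs $(i,z)$ in which $z$ is binary with $s$ ones and $z_i=0$. By Lemma~\ref{lem:degree} and symmetrization, $P$ is a polynomial of degree at most $k$. Clearly $P(s)\le1$ and $P(0)=0$. On the point mass at a binary $z$, the gain of $S$ is $\sum_{i:z_i=0}(1/n-S(z)_i)$. Its average over the points with $s$ ones is $\frac{n-s}nP(s)$. For $s\ge1$ each of these points has $B(z)=\frac{n-s}n$, so $P(s)\ge\rho$.
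\end{proof}

We combine this with the following theorem of Buhrman, Cleve, de~Wolf, and Zalka~\cite{BCWZ99} (see also \cite[Theorem~1]{dW08}). For $2^{-N}\le\epsilon\le1/3$, the least degree of a polynomial that is within $\epsilon$ of OR at every point of $\{0,1\}^N$ is $\Theta(\sqrt{N\log(1/\epsilon)})$.

\begin{corollary}\label{cor:sqrt}
The largest fraction that can be retained on $\cD_k$ is $\Theta(\min\{1,k^2/n\})$. For $2^{3-n}\le\epsilon\le1/3$, the least $k$ for which a fraction $1-\epsilon$ can be retained is $\Theta(\sqrt{n\log(1/\epsilon)})$.
\end{corollary}

The proof is in Appendix~\ref{app:sqrt}. A polynomial satisfying~\eqref{eq:P} also works for fewer than $n$ items. Using it in every layer retains the same fraction of the gain of $\Speel$, for every benchmark.

\section{Independent estimates: $\Sswap$}\label{sec:indep}
For $k\ge n-1$ we can close the gap between Theorems~\ref{thm:value} and~\ref{thm:opt}, and obtain admissibility as well. Order the items so that $p_1\le\dots\le p_n$. For $U\subseteq[n]$ with $|U|\ge2$, define numbers $\lambda^U_i$, for $i\in U\setminus\{\max U\}$ in increasing order, by
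\begin{equation}\label{eq:lambda}
\sum_{j\in U\setminus\{i\}}p_j\,\lambda^U_{\min\{i,j\}}=1 .
\end{equation}
The products $p_j\lambda^U_{\min\{i,j\}}$ are the transition probabilities of a known modification of the Gibbs sampler that avoids self-transitions; see Frigessi, Hwang, and Younes~\cite{FHY92}, the related kernel of Liu~\cite{L96}, and the survey of Neal~\cite{N24}. For binary $z$, set
\[
h_{ij}(z)=\lambda^U_{\min\{i,j\}},\qquad\text{where }U=\{i,j\}\cup\{l:z_l=1\},
\]
and extend multilinearly. Let $\Sswap$ be the resulting exchange strategy. For uniform $p$ it equals $\Sbern$.

\begin{lemma}\label{lem:swap}
These functions satisfy~\eqref{eq:load}, with equality whenever $y_l=1$ for some $l>i$. Moreover, $h_{ij}(z)\ge1/u_{ij}(z)$ for binary $z$.
\end{lemma}
\begin{proof}
Fix $U$, omit it from the notation, and let $Q_i=\sum_{j\in U,\,j>i}p_j$. The first $\lambda_i$ equals $1/Q_i>0$. If $i<i'$ are consecutive in $U\setminus\{\max U\}$, subtracting their equations~\eqref{eq:lambda} gives
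\[
\lambda_{i'}Q_{i'}=\lambda_i(Q_i-p_i)=\lambda_i(Q_{i'}+p_{i'}-p_i).
\]
Hence the $\lambda_i$ are positive and nondecreasing. Equation~\eqref{eq:lambda} now gives $\lambda_i\sum_{j\in U\setminus\{i\}}p_j\ge1$, which is the last claim.

For $i=\max U$, the left side of~\eqref{eq:lambda} is at most $1$. To see this, let $i^-$ be the predecessor of $i$ in $U$. The sum for $i$ is obtained from the sum for $i^-$ by replacing the term $p_i\lambda_{i^-}$ with $p_{i^-}\lambda_{i^-}$, which is no larger.

At a binary point $z$, the left side of~\eqref{eq:load} is the left side of~\eqref{eq:lambda} for $U=\{i\}\cup\{l:z_l=1\}$, or is $0$ if $U=\{i\}$. So it is at most $1$, with equality if $z_l=1$ for some $l>i$. Both statements extend to $[0,1]^n$ by multilinearity.
\end{proof}

\begin{theorem}\label{thm:swap}
For every benchmark and for $k\in\{n-1,n\}$, the strategy $\Sswap$ is admissible on $\cD_k$ and has offset $p_{\max}$ there. No strategy has a smaller offset.
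\end{theorem}
\begin{proof}
Each $h_{ij}$ is multilinear in $n-2$ variables, so~\eqref{eq:gain} holds on $\cD_{n-1}$. Let $z$ have independent coordinates $z_l\sim\Ber(x_l)$. By Lemma~\ref{lem:swap} and Jensen's inequality,
\[
\E[h_{ij}(y)]=h_{ij}(x)=\E[h_{ij}(z)]\ge\frac1{u_{ij}(x)}\ge\frac1{\mu_p(x)+p_{\max}} .
\]
This gives the offset, which is optimal by Theorem~\ref{thm:opt}. Admissibility is proved in Appendix~\ref{app:adm}.
\end{proof}

To compare with $\Speel$, take $N$ heavy items of weight $1/(2N)$ and $N^2$ light items of weight $1/(2N^2)$. Let $y_i=x_i$ be $1$ on the light items and $0$ on the heavy ones. Only the first layer contains light items, and it has mass $\frac12+\frac1{2N}$. So $\Speel$ gains $1/(2N)$. In contrast, $\Sswap$ gains at least $N/(2N+2)$, which tends to the largest possible gain $1/2$. Even $\Slin$ gains $1/4$.

\section{Application: Shared validation data}\label{sec:app}
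Estimates are often dependent because several models are scored on the same example. Partition the items into at least two blocks. Suppose that the estimates are independent across blocks and arbitrary within each block, and let $b$ be the largest benchmark mass of a block.

\begin{proposition}
On this class of distributions, some strategy has offset $2b$, and none has offset less than $b$.
\end{proposition}
\begin{proof}
Let $J_{ij}$ be the union of the blocks containing $i$ and $j$, and set
\[
h_{ij}(y)=\Big(\sum_{l\in J_{ij}}p_l+\sum_{l\notin J_{ij}}p_ly_l\Big)^{-1}.
\]
Then $\mu_p(y)h_{ij}(y)\le1$, which gives~\eqref{eq:load}. Also $h_{ij}(y)$ is independent of $(y_i,y_j)$, so \eqref{eq:gain} and Jensen's inequality give offset $2b$. For the converse, make all estimates within each block identical. Each block then acts as one item, with $\mu_p$ and $\sigma_p^2$ unchanged, and Theorem~\ref{thm:opt} applies.
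\end{proof}

So $k$ independent blocks of equal mass give an offset of order $1/k$, whereas $k$-wise independence gives $p_{\max}+O(1/k^2)$.

The case $k=1$ gives a simple online-to-batch conversion. Let $Z_1,\dots,Z_N$ be i.i.d., let $\ell$ be a loss with values in $[0,1]$, and put $F(\theta)=\E[\ell(\theta,Z_1)]$. Suppose that each iterate $\theta_i$ is a function of $Z_1,\dots,Z_{i-1}$. Then $Z_N$ is independent of all of $\theta_1,\dots,\theta_N$. Set $y_i=1-\ell(\theta_i,Z_N)$, and draw $\hat\theta$ from the iterates according to $\Slin(y)$ with uniform $p$. Conditioning on $Z_1,\dots,Z_{N-1}$ gives
\[
\E[F(\hat\theta)]=\frac1N\sum_{i=1}^N\E[F(\theta_i)]-\E\big[\sigma_p^2(F(\theta_1),\dots,F(\theta_N))\big].
\]
This reweights all the iterates using one data point. The conversion in~\cite{BCKP} reweights the first half of the iterates using the second half of the data.

\section{Conclusion}
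A strategy that never loses to its benchmark under $k$-wise independence must behave like a polynomial of degree $k$. The extremal properties of Chebyshev polynomials then determine how much it can gain, and about $\sqrt n$-wise independence recovers almost everything that $\Sbern$ achieves.

Two questions remain. First, we do not claim that $\Scheb$ is admissible. For estimates in a countable set, such as the rationals, compactness yields an admissible strategy that dominates it (Appendix~\ref{app:compact}). Is there an explicit one for $1<k<n-1$? Second, our impossibility results use exact dominance. How does the answer change if a small loss against the benchmark is allowed?

\appendix
\section{Missing proofs}

\subsection{Proof of Corollary~\ref{cor:sqrt}}\label{app:sqrt}
Take $P(s)=uR_k(u)$ with $u=s/(n-1)$. By Lemma~\ref{lem:cheb}, it satisfies~\eqref{eq:P} with $\rho=1/(1+(n-1)\gamma_k)$, which is $\Omega(\min\{1,k^2/n\})$.

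For the matching upper bound, let $S$ be $k$-safe and let $e_i$ be a standard basis vector. By Lemma~\ref{lem:grover}, $\phi_{\Ber(m)}(1)\le(1+k^2)p_i$. Letting $m\to0$ gives
\[
S(e_i)_i\le(1+k^2)\,p_i .
\]
On the point mass at $e_i$ the gain is thus at most $k^2/n$, while $B(e_i)=(n-1)/n$. Hence $\rho\le k^2/(n-1)$, and $\rho\le1$ by~\eqref{eq:P}.

For the second statement, let $N=n-1$. If $P$ satisfies~\eqref{eq:P} with $\rho=1-\epsilon$, then $P(z_1+\dots+z_N)$ is within $\epsilon$ of OR. This gives the lower bound on $k$. Conversely, symmetrize an approximation of OR with error $\epsilon/4\ge2^{-N}$. We obtain a polynomial $Q$ of degree $O(\sqrt{n\log(1/\epsilon)})$ with $|Q(0)|\le\epsilon/4$ and $|Q(s)-1|\le\epsilon/4$ for $s=1,\dots,N$. Then $P=(Q-Q(0))/(1+\epsilon/2)$ satisfies~\eqref{eq:P} with $\rho=(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$. \qed

\subsection{Admissibility of $\Sswap$}\label{app:adm}
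We adapt the proof for $\Speel$ in~\cite{BCKP}. The only property we need is a consequence of the equality case of Lemma~\ref{lem:swap}:
\begin{equation}\label{eq:zero}
\text{if $y_j=0$ and $y_l=1$ for some $l>j$, then }\Sswap(y)_j=0 .
\end{equation}
Let $S'$ dominate $\Sswap$ on $\cD_n$, and put $\delta=\Sswap-S'$. We show that $\delta=0$, which proves admissibility on both $\cD_n$ and $\cD_{n-1}$.

Suppose not. Define the \emph{rank} of $y$ to be the triple consisting of its number of zeros, its number of ones, and the sum of the indices of its ones. Order ranks lexicographically. There are finitely many ranks, so we can choose $y^*$ of maximal rank with $\delta(y^*)\ne0$. The entries of $\delta(y^*)$ sum to zero, so $\delta(y^*)_j>0$ for some $j$.

Define a product distribution $D$ as follows. For $l\ne j$, let $y_l=y^*_l$ with probability $\epsilon^2$ and $y_l=0$ otherwise. If $y_j^*>0$, let $y_j=y_j^*$. If $y_j^*=0$, let $y_j\sim\Ber(\epsilon)$. Let $\mathcal E$ be the event that $y_l=y_l^*$ for all $l\ne j$, which has positive probability.

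We claim that every outcome outside $\mathcal E$ has higher rank than $y^*$. Such an outcome has more zeros than $y^*$, unless $y_j^*=0$, $y_j=1$, and exactly one coordinate $l\ne j$ has changed to $0$. In that case the number of zeros is unchanged. If $y_l^*<1$, the number of ones increases. If $y_l^*=1$, then $l<j$ by~\eqref{eq:zero}, because $\Sswap(y^*)_j>0$. The number of ones is then unchanged and the sum of their indices increases. This proves the claim.

Hence $\delta(y)=0$ outside $\mathcal E$. Since $x_l\le\epsilon^2$ for $l\ne j$,
\[
\frac{\gain(\Sswap;D)-\gain(S';D)}{\Pr[\mathcal E]}=\E[\langle\delta(y),x\rangle\mid\mathcal E]=
\begin{cases}
y_j^*\,\delta(y^*)_j+O(\epsilon^2)&\text{if }y_j^*>0,\\
\epsilon\,\delta(y^*)_j+O(\epsilon^2)&\text{if }y_j^*=0.
\end{cases}
\]
This is positive for small $\epsilon$, contrary to the choice of $S'$. \qed

\subsection{Admissible improvements on countable sets}\label{app:compact}
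Let $\Omega\subset[0,1]$ be countable, and consider the distributions in $\cD_k$ supported on $\Omega^n$. The maps $\Omega^n\to\Delta_n$ form a compact space under pointwise convergence. Each $\gain(\,\cdot\,;D)$ is continuous on this space by dominated convergence. So the maps that dominate $\Scheb$ on this class form a nonempty compact set.

The class is a subset of $\ell^1(\Omega^n)$, so it contains a sequence $D^{(1)},D^{(2)},\dots$ that is dense in total variation. Let $S^*$ maximize $\sum_t2^{-t}\gain(S;D^{(t)})$ over the compact set. Any map that dominates $S^*$ lies in the same set, and therefore has the same gain as $S^*$ at every $D^{(t)}$. The gain is continuous in $D$ in total variation, so the two gains agree throughout the class. Thus $S^*$ is admissible on this class and inherits the guarantee of Theorem~\ref{thm:value}. \qed

\end{document}
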